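# Differentiating Degenerate Conic Programs via Graded Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The dOPT theorem of Yang, Magoon, Watts and Kovalsky replaces a conic program by an equality-constrained quadratic program (QP) with the same solution derivative. It assumes nondegeneracy, strict complementarity, second-order sufficiency and $C^2$-cone reducibility. In a structured family of problems, these can fail at every parameter value. We give a reduction for semidefinite programs (SDPs), and hence for convex QPs and second-order cone programs (SOCPs), that assumes only that a solution exists. The reduced problem is a strictly convex QP of polynomial size. It gives the exact derivative along an explicit analytic manifold of problem data, and at almost every parameter of every differentiable family. For nonlinear programs over reducible or definable cones, we show that the original dOPT system is correct almost everywhere, for every multiplier, whenever it determines the primal derivative. Derivatives are ordinary ones for definable families, and approximate ones in general.

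## 1 Introduction

An optimization layer outputs the solution of a problem whose data depend on trainable parameters (Amos & Kolter, 2017). Its backward pass needs the derivative of that solution. Yang et al. (2026, Theorem 4.1) obtain this derivative from a QP built from two matrices, $C^*$ and $H^*$, which record the active directions and the curvature of the cone. Their four hypotheses make the primal–dual solution locally unique and smooth.

Such regularity is typical when all problem data vary freely. A layer, however, varies only some of the data. Redundant constraints, symmetry or a conic lift can then make every instance degenerate. Multipliers may be nonunique or absent, and the linearized KKT system may say nothing about the derivative even when the solution is unique and analytic (Section 6).

We treat such families in two steps. First, we show that differentiating the solution requires only continuity of some choice of multipliers, and that this is available almost everywhere. Second, for SDPs we replace the multiplier by a *weighted frame*: an orthonormal basis with a rational weight on each vector. A suitable frame always exists. Its first-order motion is determined by linear equations, and it in turn determines the motion of the solution.

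**Contributions.**

- **General cones.** Theorem 4.1 contains the dOPT theorem. At almost every parameter it removes nondegeneracy and strict complementarity, allows nonreducible cones, and accepts any multiplier.
- **Semidefinite programs.** Theorem 4.2 also removes the second-order condition and the existence of a multiplier. It identifies a manifold of data on which the solution is analytic, with its codimension and tangent space.
- **Standard classes.** Every differentiable family of uniquely solvable convex QPs, SOCPs or SDPs has an exact first-order reduction almost everywhere (Corollary 5.1).
- **Limits.** Examples show why the remaining qualifications are needed.

## 2 Related Work

Classical sensitivity theory is presented in Bonnans & Shapiro (2000). For nonlinear programs with nonunique multipliers, Dempe (1993) and Ralph & Dempe (1995) compute directional derivatives from a suitably chosen multiplier, under constraint qualifications and strong second-order sufficiency. Restriction to an active manifold comes from partial smoothness (Lewis, 2002). Bao et al. (2026) dispense with strict complementarity for nonlinear SDPs by working on inertia strata, under a weak strict Robinson condition and a weak second-order condition. Our nonsingularity condition in Theorem 4.1 is noncriticality of the multiplier for the restricted problem, and the estimate we draw from it is standard (Izmailov & Solodov, 2014).

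Genericity theorems restore regularity by perturbing the data (Alizadeh et al., 1997; Drusvyatskiy et al., 2016), whereas we keep the given family. Correctness almost everywhere along arbitrary families is the viewpoint of conservative calculus (Bolte & Pauwels, 2021). Its implicit function theorem assumes invertible generalized Jacobians (Bolte et al., 2021). Bolte et al. (2026) allow arbitrary primal–dual solutions when differentiating the optimal *value* of a definable problem, under Robinson's condition.

For singular SDPs, Sekiguchi & Waki (2016) prove continuity of the value when a minimal face moves continuously and a rank condition holds. Bellon et al. (2021) classify solution trajectories under strict feasibility. General stratification theory shows that semialgebraic solution maps are piecewise analytic, but it does not supply a derivative formula of polynomial size. We know of no earlier such formula covering all solvable SDPs.

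Our certificates are related to facial reduction and exact duality (Borwein & Wolkowicz, 1981; Ramana, 1997; Pataki, 2026). We construct them from a log-determinant path similar to that of Sremac et al. (2017). Fractional-power analysis of central paths appears in da Cruz Neto et al. (2005) and Basu & Mohammad-Nezhad (2023). Describing a stratum by a weighted flag is an idea from geometric invariant theory (Kempf, 1978; Kirwan, 1984).

## 3 Preliminaries

We study the convex program

$$
\min_{z\in\mathbb R^n}\ f_\theta(z)\quad\text{s.t.}\quad G_\theta(z)\in\mathcal K, \tag{P1}
$$

where $\theta\in\mathbb R^s$ and $\mathcal K\subset\mathbb R^m$ is a closed convex cone. Equalities are included as a factor $\{0\}$ of $\mathcal K$. The maps $f,G,\nabla_zf,\nabla_zG$ are jointly $C^1$. We fix a measurable choice of solutions $z^*(\theta)$ on a measurable set $\Theta$.

### 3.1 The KKT Conditions

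Let $\mathcal L=f-\mu^TG$. A *multiplier* for a feasible $z$ is a vector $\mu$ with

$$
\nabla_z\mathcal L=0,\qquad \mu\in\mathcal K^*,\qquad \langle\mu,G_\theta(z)\rangle=0 .
$$

At a reference parameter $\theta_0$ we write $z^*=z^*(\theta_0)$ and $y^*=G_{\theta_0}(z^*)$. Derivatives without arguments are evaluated there.

### 3.2 Cone Geometry

A *piece* of $\mathcal K$ is an embedded $C^2$ manifold $\mathcal S\subset\mathcal K$. Finitely many pieces cover any cone that is everywhere $C^2$-cone reducible, or is definable in an o-minimal structure (Lemma A.2). This includes the exponential, power, $p$-norm and copositive cones.

Near $y^*\in\mathcal S$, write $\mathcal S=\Xi^{-1}(0)$ with $\Xi$ a $C^2$ submersion. If $\mu^*$ is a multiplier, then $y^*$ minimizes $\langle\mu^*,\cdot\rangle$ on $\mathcal S$. Hence $\mu^*=\Xi'(y^*)^Tu^*$ for a unique $u^*$. Following Yang et al., set

$$
C^*=\Xi'(y^*),\qquad H^*=\sum_i u_i^*\nabla^2\Xi_i(y^*),\qquad A=C^*\nabla_zG,\qquad B=C^*\nabla_\theta G,
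$$

$$
Q=\nabla^2_{zz}\mathcal L-\nabla_zG^TH^*\nabla_zG,\qquad 
\rho=\nabla^2_{z\theta}\mathcal L-\nabla_zG^TH^*\nabla_\theta G .
$$

### 3.3 Weighted Frames

An SDP with data $d=(c,F_0,\dots,F_n)\in\mathbb D=\mathbb R^n\times(\mathbb S^p)^{n+1}$ is

$$
\min_z\ c^Tz\quad\text{s.t.}\quad F(z)=F_0+\sum_i z_iF_i\succeq0. \tag{P2}
$$

Its solution set is $\operatorname{Sol}(d)$. Regard the elements $(X,\tau,g)$ of $\mathbb E=\mathbb S^p\times\mathbb R\times\mathbb R$ as block diagonal matrices, with the trace inner product. For $v\in\mathbb R$, define the linear map

$$
M_{d,v}(z,\tau)=\Big(\tau F_0+\sum_i z_iF_i,\ \ \tau,\ \ v\tau-c^Tz\Big)\in\mathbb E .
$$

A *weighted frame* consists of an orthogonal matrix $U$, rationals $w_1,\dots,w_p\in[0,\frac12]$, and a rational $\gamma\in(0,1]$. We use the coordinates of the frame, replacing each $F_i$ by $U^TF_iU$. The $p+2$ coordinates have weights $w_1,\dots,w_p,0,\gamma/2$. The weight of a matrix entry is the sum of the weights of its row and column. Thus $X_{ij}$, $\tau$ and $g$ have weights $w_i+w_j$, $0$ and $\gamma$.

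Let $\mathbb E_a$ be the span of the entries of weight $a$, and $\Pi_a$ the orthogonal projection onto it. Subscripts $\le a$ and $>a$ have the corresponding meaning. For $M=M_{d,v}$ and $L=\operatorname{range}M$, put

$$
V_a=\ker(\Pi_{>a}M),\qquad R_a=(L+\mathbb E_{\le a})^\perp,\qquad 
\operatorname{gr}L=\bigoplus_a\Pi_a(L\cap\mathbb E_{\le a}).
$$

Here $a$ runs over the entry weights $a_1>\dots>a_{k+1}=0$. The space $\operatorname{gr}L$ is spanned by the highest-weight parts of the elements of $L$.

**Definition 3.1.** A weighted frame is a *certificate* for $(d,v)$ if each of the spaces

$$
\operatorname{gr}L+\mathbb E_1\qquad\text{and}\qquad(\operatorname{gr}L)^\perp+\mathbb E_0
$$

contains a positive definite matrix.

### 3.4 Derivatives and Notation

A measurable set $E\ni\theta_0$ is *thick* at $\theta_0$ if it has Lebesgue density one there. Two maps are *first-order equivalent along $E$* if they agree at $\theta_0$ and differ by $o(\|\theta-\theta_0\|)$ on $E$. A derivative along a thick set is the usual approximate derivative. It is unique, and it equals the ordinary derivative whenever that exists.

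A pair $(\mu^*,\mathcal S)$ *persists* along a thick set $E\subset\Theta$ if $G_\theta(z^*(\theta))\in\mathcal S$ on $E$ and there are multipliers $\mu(\theta)$ with $(z^*(\theta),\mu(\theta))\to(z^*,\mu^*)$ as $\theta\to\theta_0$ in $E$.

We write $P_V$ for the orthogonal projection onto a subspace $V$. "Definable" refers to one fixed o-minimal structure on the real field, such as the semialgebraic sets.

## 4 First-Order Equivalent Reduction without Regularity

The first reduction uses the dOPT matrices. With $\bar z=z-z^*$ and $\bar\theta=\theta-\theta_0$, consider

$$
\min_z\ (\nabla_zf+\rho\bar\theta)^T\bar z+\tfrac12\bar z^TQ\bar z\quad\text{s.t.}\quad A\bar z+B\bar\theta=0. \tag{P3}
$$

We freeze the coefficients at $\theta_0$, because dependent constraints could otherwise become inconsistent. The proof of the next theorem is in Appendix B.

**Theorem 4.1.** *For (P1), the following hold.*

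**(a)** *Fix a countable cover of $\mathcal K$ by pieces. For almost every $\theta_0\in\Theta$, every pair consisting of a multiplier and a piece of the cover through $y^*$ persists along a thick set. This set can be taken to be a neighborhood if $f$, $G$, $z^*(\cdot)$, $\mathcal K$ and the pieces are definable.*

**(b)** *If $(\mu^*,\mathcal S)$ persists along $E$ and $z^*(\cdot)$ has derivative $J$ along $E$, then for some matrix $Y$,*

$$
\begin{bmatrix}Q&-A^T\\-A&0\end{bmatrix}\begin{bmatrix}J\\Y\end{bmatrix}=\begin{bmatrix}-\rho\\B\end{bmatrix}. \tag{1}
$$

**(c)** *Suppose $(\mu^*,\mathcal S)$ persists along $E$ and the form $Q$ is nonsingular on $\ker A$. Then $J$ exists. Problem (P3) has a unique stationary point $\hat z(\theta)$, which is first-order equivalent to $z^*(\theta)$ along $E$. It is the minimizer when $Q\succ0$ on $\ker A$. If $A$ is also onto, then $\mu(\theta)$ has derivative $H^*(\nabla_zG\,J+\nabla_\theta G)+C^{*T}Y$.*

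**(d)** *Under the four dOPT hypotheses at $\theta_0$, the zero set of the cone reduction is a piece for which persistence holds on a neighborhood, $A$ is onto, and $Q\succ0$ on $\ker A$.*

Equation (1) is the dOPT system, so (c) and (d) recover the derivative formulas of Yang et al. A consistent system (1) determines $J$ exactly when $Q$ is nonsingular on $\ker A$. To go further, we need a different reduced problem.

Let (P2) have a solution $z^*$ at $d_0$, with value $v^*$. Fix a certificate for $(d_0,v^*)$ and put $M=M_{d_0,v^*}$. Let $\mathfrak n$ be the space of $p\times p$ matrices $N$ with $N_{ij}=0$ unless $w_i>w_j$. These act on $\mathbb E$ by

$$
N\circ(X,\tau,g)=(NX+XN^T,0,0).
$$

Put $\Lambda=\{z:(z,0)\in V_0\}$. This will turn out to be the direction space of $\operatorname{Sol}(d_0)$. The *graded reduction* is

$$
\begin{aligned}
\min_{z,\ v,\ N\in\mathfrak n}\quad&\big\|\Pi_{>0}\big(M(z-z^*,0)+\Delta(z^*,1)\big)\big\|^2+\sum_a\big\|P_{R_a}\Delta P_{V_a}\big\|_F^2\\
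\text{s.t.}\quad&P_\Lambda(z-z^*)=0,
\end{aligned}\tag{P4}
$$

where $\Delta$ abbreviates the linear map $M_{d,v}-M-N\circ M$. Since $\Delta$ is affine in $(d,v,N)$, this is an equality-constrained QP. It has at most $n+1+p(p-1)/2$ variables, and its Hessian does not depend on $d$. The next theorem is proved in Appendix C.

**Theorem 4.2.** *Every SDP that has a solution has a certificate for its optimal value. For every such certificate, the following hold.*

**(a)** *Problem (P4) is strictly convex on its feasible set. Its minimizer $(\hat z(d),\hat v(d),\hat N(d))$ is affine in $d$.*

**(b)** *Put $n_j=\dim V_{a_j}$ and $e_j=\dim\mathbb E_{a_j}$. There is an analytic submanifold $\mathcal M\ni d_0$ of $\mathbb D$, of codimension*

$$
\sum_{j=1}^k n_{j+1}(e_j-n_j+n_{j+1})-\dim\mathfrak n-1, \tag{2}
$$

*on which $\operatorname{Sol}(d)$ is nonempty and has constant dimension. The optimal value $v(d)$ and the point $z(d)$ of $\operatorname{aff}\operatorname{Sol}(d)$ nearest to $z^*$ are analytic on $\mathcal M$. For $d\in\mathcal M$,*

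$$
z(d)=\hat z(d)+O(\|d-d_0\|^2),\qquad v(d)=\hat v(d)+O(\|d-d_0\|^2). \tag{3}
$$

*If $z^*$ lies in the relative interior of $\operatorname{Sol}(d_0)$, in particular if it is unique, then $z(d)$ is a solution.*

**(c)** *A direction $\dot d$ is tangent to $\mathcal M$ at $d_0$ if and only if (P4) has optimal value zero for $d=d_0+\dot d$.*

**(d)** *Let $d(\theta)$ be any differentiable family of data on an open subset of $\mathbb R^s$. For almost every $\theta_0$ at which the SDP has a solution, and every certificate there, the set $\{\theta:d(\theta)\in\mathcal M\}$ is thick at $\theta_0$. It is a neighborhood if the family is analytic or definable. Along this set, $z(d(\theta))$ and $\hat z(d(\theta))$ are first-order equivalent, as are $v(d(\theta))$ and $\hat v(d(\theta))$.*

**Remarks.** *(i)* The variable $N$ is the motion of the frame. The sum in (P4) asks that all the dimensions $\dim V_a$ be preserved to first order. The first term then moves the solution. The main point of the proof is that the sum alone determines both $N$ and $v$.

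*(ii)* The reduction depends only on the reference problem, and the dimension $s$ is arbitrary. Both theorems therefore apply along any $C^1$ training curve, even one lying entirely in a degenerate part of the data space. Given a certificate, a vector–Jacobian product for (P4) takes one symmetric linear solve.

## 5 Applications to NLP, QP, SOCP, and SDP

**Corollary 5.1.** *Consider a family of convex QPs, convex quadratically constrained QPs, SOCPs or SDPs with differentiable data on an open parameter set. Suppose each member has a unique solution. At almost every parameter, the solution map is first-order equivalent along a thick set to the corresponding components of the graded reduction of a semidefinite lift. For analytic or definable data, this holds on a neighborhood.*

*Proof.* Write each equality as two inequalities, and each second-order cone constraint as an arrow-matrix inequality. Replace each convex term $z^TPz$ by $\langle P,Z\rangle$ and impose $\left[\begin{smallmatrix}1&z^T\\z&Z\end{smallmatrix}\right]\succeq0$. This preserves the optimal $z$, since $Z\succeq zz^T$ and $P\succeq0$. The lifted data are affine in the original data. The original variables are constant on each lifted solution set, hence on its affine hull. Apply Theorem 4.2(d). ∎

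Lifting can destroy regularity, which is harmless here. The same proof covers linear conic programs over any fixed cone with a semidefinite lift.

### 5.1 The dOPT Matrices at Degenerate Solutions

The natural pieces give the following matrices for Theorem 4.1.

| Constraint | Piece | $C^*\dot y$ | $\langle\dot y,H^*\dot y\rangle$ |
|---|---|---|---|
| NLP, QP | fixed active set | active coordinates of $\dot y$ | $0$ |
| SOC, $\phi(x,t)=\lVert x\rVert-t\le0$ | boundary without apex | $\nabla\phi^T\dot y$ | $-\mu_t^*\,\dot y^T\nabla^2\phi\,\dot y$ |
| SOC | apex | $\dot y$ | $0$ |
| PSD | fixed rank | $U_0^T\dot y\,U_0$ | $-2\langle\mu^*,\dot y\,y^{*\dagger}\dot y\rangle$ |

In the last row, $U_0$ is an orthonormal basis of $\ker y^*$ and $\Xi$ is the Schur complement. These are the formulas of Yang et al. At a degenerate solution one keeps every active constraint, including those with zero multiplier.

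### 5.2 Strictly Complementary Semidefinite Programs

A strictly complementary pair $(z^*,S^*)$ gives a certificate directly. Put weight $0$ on the range of $F(z^*)$, weight $\frac12$ on its kernel, and $\gamma=1$. The two positive definite matrices come from filling the zero diagonal blocks of $M(z^*,1)\in L\cap\mathbb E_0$ and $(S^*,0,1)\in L^\perp\cap\mathbb E_1$ with identities.

Suppose also that $z^*$ is unique and nondegenerate, and that $F(z^*)$ has rank $r_1>0$ and corank $r_0>0$. Then $n_1-n_2=r_0(r_0+1)/2=e_1-1$, $n_3=1$ and $e_2=\dim\mathfrak n=r_0r_1$. Formula (2) gives zero, so $\mathcal M$ is a full neighborhood of $d_0$, as the dOPT theorem predicts.

### 5.3 Computing the Derivative without a Certificate

Under Slater's condition, the derivative is also a limit of barrier derivatives. The proof is in Appendix D.

**Proposition 5.2.** *Suppose (P2) is strictly feasible and has a unique solution at $d_0$. Let $z_t(d)$ minimize $c^Tz-t\log\det F(z)$, and use the certificate constructed in Lemma C.2. Then $Dz_t(d_0)\dot d\to D\hat z(d_0)\dot d$ as $t\downarrow0$, for every $\dot d$ tangent to $\mathcal M$.*

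## 6 Examples

We write $E_{ij}$ for the matrix units.

### 6.1 A KKT System That Never Determines the Derivative

Consider

$$
\min z_3\quad\text{s.t.}\quad
\begin{bmatrix}1&z_1-\theta\\z_1-\theta&z_2\end{bmatrix}\oplus\begin{bmatrix}1&z_2\\z_2&z_3\end{bmatrix}\succeq0 .
$$

The unique solution is $(\theta,0,0)$ and the unique multiplier is $E_{44}$. Both $A$ and $Q$ annihilate $(1,0,0)$. System (1) therefore leaves the derivative of $z_1$ arbitrary at every $\theta$.

Take $w=(0,\frac14,0,\frac12)$ and $\gamma=1$. Then $\operatorname{gr}L=L$, and Definition 3.1 is witnessed by

$$
\Big(I_2\oplus\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right],1,1\Big),\qquad
\Big(I_2\oplus\left[\begin{smallmatrix}1&-1/2\\-1/2&1\end{smallmatrix}\right],1,1\Big).
$$

The objective of (P4) vanishes at $z=(\theta,0,0)$, $v=0$, $N=0$. This is its unique minimizer.

### 6.2 A Family with No Multipliers

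Consider

$$
\min z\quad\text{s.t.}\quad\begin{bmatrix}1&z\\z&2\theta z-\theta^2\end{bmatrix}\succeq0 .
$$

The determinant is $-(z-\theta)^2$, so $z^*(\theta)=\theta$. No multiplier exists at any $\theta$.

At $\theta_0=0$, the weights $w=(0,\frac12)$ and $\gamma=\frac12$ form a certificate, witnessed by $\big(\left[\begin{smallmatrix}1&-1\\-1&2\end{smallmatrix}\right],1,1\big)$ and $\big(\left[\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right],1,1\big)$. With $N=\eta E_{21}$, the objective of (P4) is a positive combination of the squares of

$$
z-\eta,\qquad v-z,\qquad \theta-\eta,\qquad v-\eta,\qquad \theta^2 .
$$

Its minimizer is $z=v=\eta=\theta$.

### 6.3 Limits of the Results

The exceptional null set is necessary: minimizing $z$ subject to $z\ge\pm\theta$ gives $z^*(\theta)=|\theta|$.

Thick sets cannot be replaced by neighborhoods for $C^\infty$ data. Let $\psi\ge0$ be smooth and vanish exactly on a Cantor set of positive measure. The minimizer of $z$ subject to $z\ge0$ and $\psi(\theta)(z-1)\ge0$ is discontinuous at every point of that set.

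Second-order data cannot determine the derivative of every smooth nonlinear program. For $f_\theta(z)=(z-\alpha\theta)^4$, all derivatives of order at most three vanish at the solution, while the solution derivative is $\alpha$.

## 7 Conclusion

Exact first-order reduction extends to families that are degenerate everywhere. For general cones, the dOPT system is correct almost everywhere whenever it determines the primal derivative. For convex QPs, SOCPs and SDPs, the graded reduction needs only a solution. These results are in exact arithmetic, and we report no numerical experiments. We do not bound the cost of finding a certificate when strict complementarity fails, nor analyze its recovery from inexact solver output.

## Appendix A: Preliminaries

We use two standard facts. A definable set is a finite union of definable $C^2$ manifolds (van den Dries & Miller, 1996). By Puiseux's theorem, a bounded semialgebraic function of small $t>0$ is a convergent power series in $t^{1/\nu}$ for some integer $\nu\ge1$. In particular, it has a limit at $0$, and $t$ times its derivative tends to $0$.

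**Lemma A.1.** *Given countably many measurable sets in $\mathbb R^s$, almost every point is a density point of each set that contains it. If the sets are definable, almost every point is interior to each set that contains it.*

*Proof.* Apply Lebesgue's density theorem to each set. For definable $E$, the set $E\setminus\operatorname{int}E$ is definable with empty interior, hence null. ∎

**Lemma A.2.** *A cone that is definable, or $C^2$-cone reducible at every point, is a finite union of pieces.*

*Proof.* The definable case is the first fact above. In the reducible case, locally $\mathcal K=\Xi^{-1}(\mathcal Q)$, where $\Xi$ is a $C^2$ submersion into $\mathbb R^r$ vanishing at the base point and $\mathcal Q$ is a pointed closed convex cone. The tangent cones satisfy $\mathcal T_{\mathcal K}(y)=\Xi'(y)^{-1}\mathcal T_{\mathcal Q}(\Xi(y))$. Their lineality space has dimension $m-r$ if $\Xi(y)=0$. Otherwise it is larger, since $\pm\Xi(y)\in\mathcal T_{\mathcal Q}(\Xi(y))$. Each level set of this dimension is thus locally of the form $\Xi^{-1}(0)$, and is a piece. ∎

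## Appendix B: Proof of Theorem 4.1

**(a)** For a piece $\mathcal S$ of the cover and a rational open ball $\mathcal B\subset\mathbb R^{n+m}$, let $E(\mathcal S,\mathcal B)$ consist of those $\theta\in\Theta$ for which $G_\theta(z^*(\theta))\in\mathcal S$ and some multiplier $\mu$ satisfies $(z^*(\theta),\mu)\in\mathcal B$. The KKT triples $(\theta,z,\mu)$ with $G_\theta(z)\in\mathcal S$ and $(z,\mu)\in\mathcal B$ form a $\sigma$-compact set. Its projection to $(\theta,z)$ is also $\sigma$-compact, so $E(\mathcal S,\mathcal B)$ is measurable.

Take $\theta_0$ outside the null set that Lemma A.1 assigns to these sets. Given $(\mu^*,\mathcal S)$, choose rational balls $\mathcal B_j\ni(z^*,\mu^*)$ with radii tending to zero. Each $E_j=E(\mathcal S,\mathcal B_j)$ is thick at $\theta_0$. Choose $r_j\downarrow0$ so that $E_j$ misses at most a fraction $2^{-j}$ of every ball about $\theta_0$ of radius at most $r_j$. Put

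$$
E=\{\theta_0\}\cup\bigcup_j\{\theta\in E_j:\ r_{j+1}<\|\theta-\theta_0\|\le r_j\}.
$$

This set misses at most a fraction $2^{1-j}$ of any such ball, so it is thick. The pair persists along it. In the definable case we can choose $r_j$ so that the closed ball of radius $r_j$ lies in $E_j$. Then $E$ is a ball.

**(b)** Put $\Phi=\Xi\circ G$ and $\ell=f-u^T\Phi$. At the reference point, the chain rule gives $\nabla^2_{zz}\ell=Q$ and $\nabla^2_{z\theta}\ell=\rho$. For $\theta\in E$ near $\theta_0$, Section 3.2 gives

$$
\mu(\theta)=\Xi'\big(G_\theta(z^*(\theta))\big)^Tu(\theta),\qquad u(\theta)\to u^*. \tag{4}
$$

Thus $\Phi=0$ and $\nabla_z\ell=0$ at $(z^*(\theta),u(\theta),\theta)$. Write $\bar z=z^*(\theta)-z^*$ and $\varepsilon=\|\bar z\|+\|\bar\theta\|$. Expand both equations in $(z,\theta)$ with $u=u(\theta)$ held fixed. Since $\nabla_z\ell$ is affine in $u$ and $u(\theta)\to u^*$,

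$$
A\bar z+B\bar\theta=o(\varepsilon),\qquad Q\bar z+\rho\bar\theta-A^T(u(\theta)-u^*)=o(\varepsilon). \tag{5}
$$

Applying $P=P_{\ker A}$ to the second equation removes the multiplier:

$$
\begin{bmatrix}A\\PQ\end{bmatrix}\bar z+\begin{bmatrix}B\\P\rho\end{bmatrix}\bar\theta=o(\varepsilon). \tag{6}
$$

A linear map that is $o(\|\bar\theta\|)$ on a thick set is zero. So if $J$ exists, then $AJ+B=0$ and $P(QJ+\rho)=0$. This is (1).

**(c)** Nonsingularity says that the first matrix in (6) is injective. Applying a left inverse gives first $\bar z=O(\|\bar\theta\|)$, and then $\bar z=J\bar\theta+o(\|\bar\theta\|)$ for a fixed $J$. Since $\nabla_zf=A^Tu^*$, stationarity in (P3) is equation (6) with right side zero. By (b), its unique solution is $J\bar\theta$. If $A$ is onto, (5) shows that $u(\theta)$ has derivative $Y$. Differentiating (4) gives the formula for $\mu$.

**(d)** Let $\Xi$ reduce $\mathcal K$ to the pointed cone $\mathcal Q$. Nondegeneracy says that $A$ is onto, and strict complementarity says that $u^*\in\operatorname{int}\mathcal Q^*$. The critical directions then form $\ker A$, and second-order sufficiency says that $Q\succ0$ there (Bonnans & Shapiro, 2000, §3.4.4). The implicit function theorem solves $\Phi=0$, $\nabla_z\ell=0$ by a $C^1$ branch $(z(\theta),u(\theta))$. These three conditions remain true along it. Hence $z(\theta)$ is a KKT point and a strict local minimizer of (P1). By convexity it equals $z^*(\theta)$. ∎

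## Appendix C: Proof of Theorem 4.2

Given a certificate, let $\bar X\in\operatorname{gr}L+\mathbb E_1$ and $\bar S\in(\operatorname{gr}L)^\perp+\mathbb E_0$ be positive definite. The condition on $\bar S$ is equivalent to

$$
\bar S\perp\operatorname{gr}L\cap\mathbb E_{>0}. \tag{7}
$$

### C.1 Meaning and Existence of Certificates

**Lemma C.1.** *If $(d,v)$ has a certificate, then $v$ is the optimal value, it is attained, and*

$$
\operatorname{aff}\operatorname{Sol}(d)=\{z:(z,1)\in V_0\}.
$$

*The relative interior of $\operatorname{Sol}(d)$ consists of the points of this affine space at which $F(z)$ is positive definite on the coordinates of weight zero.*

*Proof.* Let $0\ne Z\in L$ be positive semidefinite. Let $b$ be the largest weight of a coordinate at which $Z$ has a nonzero diagonal entry. Then $Z\in\mathbb E_{\le2b}$, and $\Pi_{2b}Z\in\operatorname{gr}L$ is a nonzero positive semidefinite block. If $b>0$, this contradicts (7). So $Z\in\mathbb E_0$.

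Applied to $Z=M(z,1)$, this shows that every feasible $z$ with $c^Tz\le v$ has $(z,1)\in V_0$. In particular $c^Tz=v$, because $\gamma>0$.

Next, $\Pi_0\bar X\in L\cap\mathbb E_0$ is positive definite on the coordinates of weight zero, which include $\tau$. Normalizing $\tau=1$ gives a feasible point of value $v$. Thus $\operatorname{Sol}(d)$ is cut out of the stated affine space by a strictly feasible matrix inequality on the weight-zero block. Both descriptions follow. ∎

**Lemma C.2.** *If (P2) has a solution $z^*$ with value $v^*$, then $(d,v^*)$ has a certificate.*

*Proof.* Put $q=p+2$. For $0<t\le1$, let $Z=Z(t)$ minimize $\operatorname{tr}Z-\log\det Z$ over the positive definite elements of $L+tI$. This set contains $tI$, and the objective is strictly convex with compact sublevel sets. So $Z$ exists, is unique, and is characterized by

$$
Z\succ0,\qquad Z-tI\in L,\qquad Z^{-1}-I\in L^\perp. \tag{8}
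$$

In particular, it is semialgebraic in $t$. Pairing the two inclusions gives $\operatorname{tr}Z+t\operatorname{tr}Z^{-1}=q(1+t)$. Therefore

$$
\tfrac{t}{2q}I\preceq Z\preceq2qI. \tag{9}
$$

For small $t$, differentiating (8) gives $t\dot Z-Z\in L$ and $Z^{-1}\dot ZZ^{-1}\in L^\perp$. Pairing these shows that $\Omega=tZ^{-1/2}\dot ZZ^{-1/2}$ satisfies $\|\Omega\|_F^2=\operatorname{tr}\Omega$. Hence $\|\Omega\|_F\le\sqrt q$, and

$$
t\dot Z\preceq\sqrt q\,Z. \tag{10}
$$

*The frame.* For $u\ne0$, let $\omega(u)$ be half the leading exponent of $u^TZ(t)u$. It is rational, and lies in $[0,\frac12]$ by (9). By the triangle inequality, the sets $\{u\in\mathbb R^p:\omega(u)\ge a\}\cup\{0\}$ form a chain of subspaces. Choose an orthonormal basis of $\mathbb R^p$ containing a basis of each, and append the last two coordinate vectors. Give each basis vector the weight $\omega$, and let $W$ be the diagonal matrix of weights. By this choice and the block structure, every eigenvector of $W$ with eigenvalue $a$ has $\omega=a$.

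Let $Z^*=M(z^*,1)\succeq0$. By (8), $\langle Z^*,Z^{-1}\rangle=\operatorname{tr}Z^*$. So the $\tau$-entry of $Z$ is at least $1/\operatorname{tr}Z^*$, and $\tau$ has weight zero.

The limit $Z(0^+)$ is a positive semidefinite element of $L$. If its last entry were positive, normalizing $Z(0^+)+Z^*$ would give a feasible point with value below $v^*$. So $\gamma>0$, and we have a weighted frame.

*The scaled limit is positive definite.* The matrix $Y(t)=t^{-W}Zt^{-W}$ is positive definite with bounded diagonal. It is semialgebraic, so $Y\to Y_0\succeq0$ and $t\dot Y\to0$. Moreover, $u^TY_0u>0$ for every eigenvector $u$ of $W$. Scaling (10) and passing to the limit gives

$$
\sqrt q\,Y_0-WY_0-Y_0W\succeq0 .
$$

If $Y_0u=0$, this quadratic form vanishes at $u$. The matrix therefore annihilates $u$, which gives $Y_0Wu=0$. Thus $\ker Y_0$ is invariant under $W$. It contains no eigenvector of $W$, so $Y_0\succ0$.

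*The two witnesses.* The self-adjoint map $\delta_t:Z\mapsto t^{-W}Zt^{-W}$ multiplies $\mathbb E_a$ by $t^{-a}$. Choose a basis of $L$ adapted to the chain $L\cap\mathbb E_{\le a}$. If a basis vector $Z'$ first appears at level $a$, then $t^a\delta_tZ'\to\Pi_aZ'$. These limits form a basis of $\operatorname{gr}L$. Hence $\delta_tL\to\operatorname{gr}L$, and taking orthogonal complements gives $\delta_t^{-1}L^\perp\to(\operatorname{gr}L)^\perp$. By (8),

$$
Y-t^{I-2W}\in\delta_tL,\qquad Y^{-1}-t^{2W}\in\delta_t^{-1}L^\perp .
$$

The matrices $t^{I-2W}$ and $t^{2W}$ converge to elements of $\mathbb E_1$ and $\mathbb E_0$, respectively. We may take $\bar X=Y_0$ and $\bar S=Y_0^{-1}$. ∎

### C.2 Rigidity

Fix any certificate for $(d_0,v^*)$. Define $\Gamma(X,\tau,g)=(0,0,\tau)$, so that $M_{d_0,v^*+\beta}-M=\beta\Gamma M$. Let $\mathcal T$ be the space of linear maps $\Delta:\mathbb R^{n+1}\to\mathbb E$ with

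$$
\Delta V_a\subset L+\mathbb E_{\le a}\quad\text{for all }a .
$$

The sum in (P4) vanishes exactly when $\Delta\in\mathcal T$.

**Lemma C.3.** *If $N\in\mathfrak n$, $\beta\in\mathbb R$ and $N\circ M-\beta\Gamma M\in\mathcal T$, then $N=0$ and $\beta=0$.*

*Proof.* For $b>0$, let $N_b$ consist of the entries of $N$ with $w_i-w_j=b$. Put $\beta_b=\beta$ if $b=\gamma$, and $\beta_b=0$ otherwise. The operator $T_bZ=N_b\circ Z-\beta_b\Gamma Z$ maps $\mathbb E_a$ into $\mathbb E_{a+b}$. Let $T=\sum_bT_b$. Suppose the lemma fails, and take the largest $b$ with $(N_b,\beta_b)\ne0$.

Let $Z\in L\cap\mathbb E_{\le a}=MV_a$. By hypothesis, $TZ$ differs from some $Z'\in L$ by an element of $\mathbb E_{\le a}$. Then $Z'\in\mathbb E_{\le a+b}$ and $\Pi_{a+b}Z'=T_b\Pi_aZ$. So $T_b$ preserves $\operatorname{gr}L$. It also annihilates $\mathbb E_1$, since no weight exceeds one. Consequently,

$$
e^{\lambda T_b}\bar X-\bar X\in\operatorname{gr}L\cap\mathbb E_{>0}\qquad\text{for all }\lambda\in\mathbb R .
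$$

Write $\bar X=(X_0,\tau_0,g_0)$ and $\bar S=(S_0,\sigma_0,h_0)$. By (7),

$$
\big\langle S_0,\,e^{\lambda N_b}X_0e^{\lambda N_b^T}\big\rangle=\langle S_0,X_0\rangle+\lambda\beta_b\tau_0h_0 .
$$

The left side is at least $\kappa\|e^{\lambda N_b}\|_F^2$ for some $\kappa>0$. So the right side is nonnegative for all $\lambda$, which forces $\beta_b=0$. Then $e^{\lambda N_b}$ is bounded. It is a polynomial in $\lambda$, because $N_b$ is nilpotent. Hence $N_b=0$, a contradiction. ∎

### C.3 Data with a Fixed Frame

Keep the frame fixed. Let $\mathcal O$ be the set of pairs $(d',v)$ for which the spaces $V'_a$ of $M'=M_{d',v}$ satisfy $\dim V'_a=\dim V_a$ for all $a$.

**Lemma C.4.** *Near $(d_0,v^*)$, the set $\mathcal O$ is an analytic manifold of codimension $\sum_jn_{j+1}(e_j-n_j+n_{j+1})$, on which each $V'_a$ varies analytically. A direction is tangent to $\mathcal O$ at $(d_0,v^*)$ exactly when the induced variation $\dot M$ lies in $\mathcal T$. The frame is a certificate at all nearby points of $\mathcal O$.*

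*Proof.* Apart from the fixed $\tau$-row, the entries of $M'$ are free coordinates for $(d',v)$. Put $M_j=\Pi_{a_j}M'$ for $j\le k$. None of these blocks contains the $\tau$-row. The $j$-th defining condition is that $V'_{a_{j+1}}=\ker M_1\cap\dots\cap\ker M_j$ have dimension $n_{j+1}$.

Suppose the first $j-1$ conditions define an analytic manifold, on which $V'_{a_j}$ has an analytic basis matrix $\Upsilon$ depending only on $M_1,\dots,M_{j-1}$. For $j=1$, take $\Upsilon=I$. The map $M'\mapsto M_j\Upsilon$ is a submersion on this manifold, because $M_j$ is free. The $j$-th condition prescribes the rank $n_j-n_{j+1}$ for this $e_j\times n_j$ matrix. Matrices of that rank form an analytic manifold of codimension $n_{j+1}(e_j-n_j+n_{j+1})$, with analytically varying kernels. This completes the induction.

The tangent vectors to a fixed-rank manifold are the matrices that map the kernel into the range. Given the earlier tangent conditions, the $j$-th one is therefore

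$$
\dot M_j\xi+M_j\dot\Upsilon\eta\in M_jV_{a_j}\qquad\text{for all }\xi=\Upsilon\eta\in V_{a_{j+1}} .
$$

The vectors $\dot\xi\in\dot\Upsilon\eta+V_{a_j}$ are exactly the solutions of $\dot M_i\xi+M_i\dot\xi=0$ for $i<j$. So the condition says that these equations can be solved for all $i\le j$. Equivalently, $\dot M\xi\in L+\mathbb E_{\le a_{j+1}}$. Together, these conditions define $\mathcal T$.

Finally, let $L'=\operatorname{range}M'$. Every element of $\operatorname{gr}L$ is approximated by elements of $\operatorname{gr}L'=\bigoplus_a\Pi_aM'V'_a$. The summands with $a>0$ have constant dimensions $n_j-n_{j+1}$, so $(\operatorname{gr}L'\cap\mathbb E_{>0})^\perp$ varies continuously. Both positive definite witnesses therefore persist. ∎

### C.4 Completion of the Proof

Existence of a certificate is Lemma C.2.

**(a)** The residuals in (P4) are linear in $(z-z^*,v-v^*,N,d-d_0)$. Suppose they vanish with $d=d_0$. Lemma C.3 gives $N=0$ and $v=v^*$. The first residual then gives $z-z^*\in\Lambda$, and the constraint gives $z=z^*$. So (P4) is a least-squares problem whose matrix is injective on the feasible directions.

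**(b)** For an invertible matrix $K$, let $K\cdot d$ be the data obtained by replacing each $F_i$ with $KF_iK^T$. This changes neither the solution set nor the value. Define

$$
\Psi:\mathfrak n\times\mathcal O\to\mathbb D,\qquad\Psi(N,d',v)=(I+N)\cdot d' .
$$

Its differential at $(0,d_0,v^*)$ sends $(\dot N,\dot d',\dot v)$ to $\dot d=\dot d'+\dot N\circ d_0$. Here $\dot N\circ d_0$ has zero cost vector and matrices $\dot NF_i+F_i\dot N^T$.

If $\dot d=0$, the variation of $M_{d',v}$ is $\dot v\,\Gamma M-\dot N\circ M$. It lies in $\mathcal T$ by Lemma C.4. Lemma C.3 gives $\dot N=0$ and $\dot v=0$, and then $\dot d'=0$. So $\Psi$ is an immersion. It maps a small neighborhood analytically and diffeomorphically onto an embedded manifold $\mathcal M$. Counting dimensions gives (2).

By Lemmas C.1 and C.4, the problem with data $d=\Psi(N,d',v)$ attains the optimal value $v$, and

$$
\operatorname{aff}\operatorname{Sol}(d)=\{z:\Pi_{>0}M_{d',v}(z,1)=0\}. \tag{11}
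$$

These affine spaces have constant dimension and vary analytically. Thus $v(d)$ and $z(d)$ are analytic. If $z^*$ is a relative interior solution, positive definiteness of the weight-zero block persists. So $z(d)$ is a solution, after shrinking $\mathcal M$.

Now take a tangent vector $\dot d=D\Psi(\dot N,\dot d',\dot v)$, and let $\dot z$ be the derivative of $z(d)$ along it. Substitute

$$
(z,v,N,d)=(z^*+\dot z,\ v^*+\dot v,\ \dot N,\ d_0+\dot d)
$$

into (P4). Then $\Delta$ is the variation of $M_{d',v}$. It lies in $\mathcal T$, so the sum vanishes. Differentiating (11) shows that the first term vanishes too. Also, $z(d)-z^*$ is orthogonal to the direction space of (11) and is zero at $d_0$. Hence $P_\Lambda\dot z=0$.

This point is therefore the unique minimizer of (P4). The analytic maps $(z,v)$ and $(\hat z,\hat v)$ on $\mathcal M$ have the same value and differential at $d_0$, which proves (3).

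**(c)** We have just shown that tangent directions give value zero. Conversely, suppose the objective vanishes at $(z,v,N)$ for $d=d_0+\dot d$. Then $\Delta\in\mathcal T$. By Lemma C.4, $(\dot d-N\circ d_0,\ v-v^*)$ is tangent to $\mathcal O$. So $\dot d$ lies in the range of $D\Psi$.

**(d)** Call $(w,\gamma,(\dim V_a)_a)$ the *type* of a certificate. There are countably many types. For each type, let $\mathcal C$ be the semialgebraic set of triples $(d,v,U)$ such that $U$ gives a certificate of that type for $(d,v)$. Intersect each $\mathcal C$ with each rational open ball, and project to $\mathbb D$. This gives countably many semialgebraic sets $\mathcal D_i$.

We claim that for each certificate at each $d_0$, some $i$ satisfies

$$
d_0\in\mathcal D_i\subset\mathcal M. \tag{12}
$$

Use coordinates in which the reference frame is $I$, and let $(d,v,U)\in\mathcal C$ be close to $(d_0,v^*,I)$. Block LU factorization gives $U=(I+N)K$, where $N\in\mathfrak n$ is small and $K_{ij}=0$ whenever $w_i>w_j$. Congruence by $K$ on the first block maps each $\mathbb E_{\le a}$ onto itself. Hence

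$$
d'=(I+N)^{-1}\cdot d=K\cdot(U^T\cdot d)
$$

has the same spaces $V_a$ as $U^T\cdot d$. Thus $(d',v)$ is a point of $\mathcal O$ near $(d_0,v^*)$, and $d=\Psi(N,d',v)\in\mathcal M$. A small enough rational ball containing the reference triple gives (12).

Apply Lemma A.1 to the sets $\{\theta:d(\theta)\in\mathcal D_i\}$. By (12), this proves thickness for all certificates outside a single null set. It also gives a neighborhood for definable families. For an analytic family, compose the local analytic equations of $\mathcal M$ with $d(\theta)$. The resulting functions vanish on a thick set, hence on a neighborhood of $\theta_0$.

First-order equivalence follows from (3), since $d(\theta)-d(\theta_0)=O(\|\theta-\theta_0\|)$. ∎

## Appendix D: Proof of Proposition 5.2

Strict feasibility gives a point $z^\circ$ with $F(z^\circ)\succ0$, and an optimal multiplier $S^*$. Pairing $(S^*,0,1)\in L^\perp$ with $Z(t)-tI$ shows that the last entry of $Z(t)$ is $O(t)$. Thus $\gamma=1$.

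By uniqueness, no $h\ne0$ satisfies both $\sum_ih_iF_i\succeq0$ and $c^Th\le0$. So $M$ is injective, and separation gives $S^\circ\succ0$ with $\langle S^\circ,F_i\rangle=c_i$ for $i\ge1$. Hence $(S^\circ,\sigma^\circ,1)\in L^\perp$ for some $\sigma^\circ$.

Change $\bar X$ by an element of $\mathbb E_1$ so that it lies in $\operatorname{gr}L$, and add a large multiple of $\Pi_1M(z^\circ,1)\in\operatorname{gr}L$. By the Schur complement criterion, this gives after normalization a point $(X,1,g)\in\operatorname{gr}L$ with $X\succ0$. The same argument with $\bar S$ and $\Pi_0(S^\circ,\sigma^\circ,1)\in(\operatorname{gr}L)^\perp$ gives $(S,\sigma,1)\in(\operatorname{gr}L)^\perp$ with $S\succ0$.

On the slice $\tau=1$ of $\operatorname{gr}L$, the block $X$ therefore determines $g$, and

$$
\varphi(X,1,g):=-g-\log\det X=\langle S,X\rangle+\sigma-\log\det X .
$$

So $\varphi$ has a unique minimizer on this slice, with positive definite Hessian.

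Let $\nu$ be a common denominator of the weights. By Lemma C.4 and the adapted bases in the proof of Lemma C.2, the spaces $\delta_tL'$ depend analytically on $(t^{1/\nu},d',v)$, including at $t=0$. The implicit function theorem shows that the minimizer of $\varphi$ on their slices $\tau=1$ is analytic in the same variables.

For $t>0$ and $d=\Psi(N,d',v)$, this minimizer is $\delta_tM'(z_t(d),1)$, because $\gamma=1$ and congruence changes $\log\det$ only by a constant. Since $M'$ is injective and $\delta_t^{-1}$ is polynomial in $t^{1/\nu}$, the map $z_t(d)$ is analytic in $(t^{1/\nu},d)$ near $(0,d_0)$ in $\mathbb R\times\mathcal M$. At $t=0$, the matrix $M'(z_0(d),1)$ lies in $\mathbb E_0$ and is positive semidefinite. So $z_0(d)$ is the solution $z(d)$. Derivatives along $\mathcal M$ therefore converge, and (3) identifies the limit. ∎
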